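# CAE Revisited: Counterexamples to the Regret Theorem and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

CAE (Li, 2026) computes exploration bonuses from the last hidden layer of a critic. Its main theorem bounds the regret over $M$ episodes by $\widetilde O(\sqrt M)$ plus a network error term. We show that this theorem is false as stated, so it has no proof at full strength. Under the prescribed initialization, the analyzed algorithm never updates its embedding. The bound also fails under other initializations, including one that represents the optimal action-value function exactly. We then prove a corrected bound for both UCB and Thompson Sampling. It gives $\widetilde O(\sqrt M)$ regret for every fixed horizon, provided that the embeddings in use approximately represent the optimal values and the exploration coefficient depends on the step. The proof is one backward induction, with no neural tangent kernel and no covering argument. The corrected bound is in general exponential in the horizon.

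## 1 Introduction

A critic in deep reinforcement learning (RL) is usually a linear head on a learned embedding, so linear bandit bonuses can be attached to it cheaply. Li (2026) builds CAE on this observation and states a regret guarantee as Theorem 1 of that paper. The argument combines a regret decomposition of Yang et al. (2020), the neural bandit theorem of Xu et al. (2022), and a sketched uniform convergence step.

Our aim was a simpler proof of that guarantee. **We do not prove it as stated, because it is false.** Three separate things go wrong:

- The prescribed initialization makes the embedding zero, and it stays zero.
- The hypotheses say that some network represents the optimal values. They say nothing about the accuracy of the embedding that the algorithm uses.
- Old bonuses remain in the regression targets and accumulate across the steps of an episode.

The storage of old targets also makes a short analysis possible. Each target is computed once, so it splits into the optimal value, a martingale noise term, and the error made at the next step of the same episode. Ridge regression does not enlarge the Euclidean norm of these errors. One can therefore bound that norm a step at a time, starting from the end of the episode.

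We make three contributions. First, Theorem 1 gives a counterexample for each failure above. Second, Theorem 2 is a corrected bound with a short, self-contained proof. Third, Proposition 1 shows that, for the unchanged algorithm and a restricted range of widths, the published inequality holds once a missing term is restored. None of these results concerns the experiments of Li (2026).

## 2 Related Work

**Multi-armed bandits.** Our bandit tools are known, and we reprove them for completeness. Lemma 1 is from Abbasi-Yadkori et al. (2011). Lemma 4 adapts the unsaturated-arm argument of Agrawal and Goyal (2013). Enlarging a confidence radius to absorb misspecification follows Lattimore et al. (2020) and Zanette et al. (2020), and the latter use the same projection inequality as we do. Deb et al. (2023) show that the NeuralUCB and NeuralTS bounds can be linear in the number of rounds, which is close in spirit to our second counterexample. The theorem of Xu et al. (2022) has a different algorithm and error term from CAE, and we make no claim about it.

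**Provable exploration in RL.** Jin et al. (2020) and Yang et al. (2020) obtain bounds polynomial in the horizon by assuming closure under Bellman backups and recomputing all targets. If only $Q^*$ is linear in $D$ features, Weisz et al. (2021) and Wang et al. (2021) prove lower bounds exponential in $\min(D,H)$, where $H$ is the horizon. Weisz et al. also give a planner that finds an $\epsilon$-optimal policy with $\widetilde O(H^5D^{H+1}/\epsilon^2)$ simulator queries. This is the closest result we know to Theorem 2, which lets errors grow geometrically in the same way but works online. Wen and Van Roy (2013) avoid the exponential cost in deterministic systems, and Li et al. (2021) avoid it using a gap condition and state revisits.

**Failures of Q-learning.** Jin et al. (2018) observe that averaging old targets uniformly can cause errors exponential in the horizon. Our third counterexample turns this observation into a lower bound for CAE. Rashid et al. (2020) study failures caused by pessimistic initialization, which are related to our first counterexample.

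## 3 Methodology

We write $[n]=\{1,\dots,n\}$ and $\|\boldsymbol v\|_{\boldsymbol A}=(\boldsymbol v^{\mathsf T}\boldsymbol A\boldsymbol v)^{1/2}$. The standard basis vectors are $\boldsymbol e_i$. For scalars $y_h^m$ indexed by step $h$ and episode $m$, we put $\boldsymbol y_h=(y_h^1,\dots,y_h^M)$.

### 3.1 Preliminary

Consider an episodic Markov decision process (MDP) with horizon $H$, finite action set $\mathcal A$, rewards $r_h(s,a)\in[0,1]$, and discount $\gamma\in[0,1]$. The environment supplies the initial state of each episode. The optimal value functions are $Q_h^*$ and $V_h^*$, and $Q_h^\pi$ is the action-value function of a policy $\pi$. All true and estimated values are zero at step $H+1$.

Li (2026) takes the network from Xu et al. (2022). A pair $(s,a)$ is encoded as $\boldsymbol x\in\mathbb R^D$, and its embedding is

$$\phi(s,a\mid\boldsymbol W)=\sqrt\iota\,\rho(\boldsymbol W_L\,\rho(\cdots\rho(\boldsymbol W_1\boldsymbol x)))\in\mathbb R^D .$$

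Here $\rho$ is the ReLU, $L\ge2$ is the depth, and $\iota$ is the width. The *standard initialization* is $\boldsymbol W_l=\operatorname{diag}(\boldsymbol G_l,\boldsymbol G_l)$ for $l<L$ and $\boldsymbol W_L=[\boldsymbol G_L,-\boldsymbol G_L]$, with Gaussian blocks $\boldsymbol G_l$.

### 3.2 CAE as Analyzed

By CAE we mean Algorithm 3 of Li (2026), the version analyzed in the proof of the theorem. Let $\phi_h^m=\phi(\cdot,\cdot\mid\boldsymbol W_h^m)$, and let $\boldsymbol\psi_h^m=\phi_h^m(s_h^m,a_h^m)$ be the visited embedding. Episode $m$ uses

$$
\begin{aligned}
\boldsymbol A_h^m&=\lambda\boldsymbol I+\sum_{t<m}\boldsymbol\psi_h^t(\boldsymbol\psi_h^t)^{\mathsf T},
&\boldsymbol\theta_h^m&=(\boldsymbol A_h^m)^{-1}\sum_{t<m}q_h^t\boldsymbol\psi_h^t,\\
Q_h^m&=(\boldsymbol\theta_h^m)^{\mathsf T}\phi_h^m+\alpha\beta_h^m,
&q_h^m&=r_h^m+\gamma V_{h+1}^m(s_{h+1}^m),
\end{aligned}\tag{1}
$$

where $V_h^m(s)=\max_aQ_h^m(s,a)$. The bonus is

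$$
\beta_h^m(s,a)=\begin{cases}\|\phi_h^m(s,a)\|_{(\boldsymbol A_h^m)^{-1}}&\text{UCB},\\[2pt]
(\boldsymbol z_h^m)^{\mathsf T}(\boldsymbol A_h^m)^{-1/2}\phi_h^m(s,a)&\text{Thompson Sampling},\end{cases}
$$

with independent $\boldsymbol z_h^m\sim N(\boldsymbol 0,\boldsymbol I)$. The policy $\pi_m$ is greedy for $Q^m$. We take ties to be broken by a fixed rule, possibly random, that depends only on the set of tied actions.

The first episode is an exception to (1): it uses an isotropic Gaussian $\boldsymbol\theta_h^1$ and no bonus. The weights $\boldsymbol W_h^{m+1}$ come from $\boldsymbol W_h^m$ by one gradient step of size $\eta$ on

$$\boldsymbol W\mapsto\sum_{t\le m}\Big((\boldsymbol\theta_h^{m+1})^{\mathsf T}\phi(s_h^t,a_h^t\mid\boldsymbol W)-r_h^t-\gamma V_{h+1}^m(s_{h+1}^t)\Big)^2.\tag{2}$$

### 3.3 CAE with Step-dependent Coefficients

The corrected bound uses a separate coefficient at each step and treats the first episode like the others. It allows any method of initializing and training the embeddings.

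> **Algorithm 1.** Input: $\lambda>0$ and $\alpha_1,\dots,\alpha_H$. For $m=1,\dots,M$:
>
> 1. Choose $\phi_1^m,\dots,\phi_H^m$ using the earlier episodes, and receive $s_1^m$.
> 2. Form each $Q_h^m$ by (1), with $\alpha_h$ in place of $\alpha$ and a fresh $\boldsymbol z_h^m$.
> 3. Run the greedy policy, and store $(\boldsymbol\psi_h^m,q_h^m)$ for each $h$.

## 4 Theoretical Analysis

**Definition 1 (Cumulative regret).**

$$\mathrm R_M=\sum_{m=1}^M\big(V_1^*(s_1^m)-Q_1^{\pi_m}(s_1^m,a_1^m)\big).$$

The published theorem makes three assumptions.

**Assumption 1.** Every input $\boldsymbol x$ has norm one, and its two halves are equal.

**Assumption 2.** The neural tangent kernel matrix $\boldsymbol H$ is positive definite.

**Assumption 3.** At the initial weights, $\nabla_{\boldsymbol W}\phi$ is Lipschitz on the set of inputs.

Let $\boldsymbol q=(q_h^m)_{m,h}$ and $\tilde{\boldsymbol q}=(Q_h^m(s_h^m,a_h^m))_{m,h}$. To match these vectors, $\boldsymbol H$ is indexed by the $MH$ visited inputs. Appendix B.3 defines the kernel.

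**Claim (Li, 2026, Theorem 1).** *Suppose that Assumptions 1–3 hold, that $Q^*=(\boldsymbol\theta^*)^{\mathsf T}\phi(\cdot,\cdot\mid\boldsymbol W^*)$ with $\|\boldsymbol\theta^*\|_2\le1$, and that $\|\phi\|_2\le1$. For $\sigma\in(0,1)$, let $\iota=\mathrm{poly}(L,D,1/\sigma,\log(M|\mathcal A|/\sigma))$ and*

$$\alpha=\sqrt{2D\log\Big(1+\tfrac{M\log|\mathcal A|}{\lambda}\Big)+2\log\tfrac1\sigma}+\sqrt\lambda,\qquad
\eta\le C_1\Big(\iota D^2M^{11/2}L^6\log\tfrac{M|\mathcal A|}{\sigma}\Big)^{-1}.$$

*Then, with probability at least $1-\sigma$ and with constants independent of the problem,*

$$
\begin{aligned}
\mathrm R_M\le{}&C_2\alpha H\sqrt{MD\log\Big(1+\tfrac M{\lambda D}\Big)}+C_4H\sqrt{MH\log\tfrac1\sigma}\\
&+C_3HL^3D^{5/2}M\iota^{-1/6}\sqrt{\log\iota\,\log\tfrac1\sigma\,\log\tfrac{M|\mathcal A|}\sigma}\;\|\boldsymbol q-\tilde{\boldsymbol q}\|_{\boldsymbol H^{-1}}.
\end{aligned}\tag{3}
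$$

**Theorem 1 (The Claim is false).** *Fix $C_1,\dots,C_4>0$ and $L\ge2$. Let $D=10$, $|\mathcal A|=2$ and $\lambda=\gamma=1$, and take $\alpha$ as in the Claim. In each setting below, for arbitrarily large $M$, some finite deterministic MDP satisfies Assumptions 1–3 and the hypothesis on $Q^*$, yet CAE violates (3) with probability greater than $\sigma$.*

- *(a) The standard initialization, either bonus, any $\eta$, any even $\iota$, and any fixed $\sigma$.*
- *(b) Either bonus, and any initialization and step size that are independent of the MDP and keep $\|\phi\|_2\le1$. Here $H=1$, $\sigma=e^{-\sqrt M}$ and $\iota\ge\sigma^{-1/2}$.*
- *(c) The UCB bonus, $\boldsymbol W_h^1=\boldsymbol W^*$ and $\eta=0$. Again $\sigma=e^{-\sqrt M}$ and $\iota\ge\sigma^{-1/2}$.*

Part (a) refutes the Claim for every choice of the polynomial. The width condition in (b) and (c) holds for large $M$ whenever that polynomial grows at least linearly in $1/\sigma$. It can also be met whenever the polynomial is read as a lower bound on the width.

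We now state the corrected bound. Fix $\lambda>0$, $\sigma\in(0,1)$ and an error budget $\mathcal E\ge0$. Put

$$\delta=\frac{\sigma}{4H},\qquad J=D\log\Big(1+\frac M{\lambda D}\Big),\qquad\Gamma=\Big(1+\frac1\lambda\Big)J,\qquad\bar\alpha=\frac12\sqrt{J+2\log\frac1\delta}+\sqrt\lambda .$$

With $\kappa=1+\sqrt{2\log(2M|\mathcal A|/\delta)}$, let

$$K=\begin{cases}2\sqrt\Gamma&\text{UCB},\\ 9\kappa\sqrt{\Gamma+\lambda^{-1}\log(1/\delta)}&\text{Thompson Sampling}.\end{cases}$$

Define the exploration coefficients by

$$\alpha_{H+1}=0,\qquad\alpha_h=\bar\alpha+2\mathcal E+\gamma K\alpha_{h+1}.\tag{4}$$

The largest is $\alpha_1=\Lambda(\bar\alpha+2\mathcal E)$, where $\Lambda=\sum_{j=0}^{H-1}(\gamma K)^j$.

**Theorem 2 (Corrected bound).** *Suppose that $Q_h^*\le1$ and $\|\phi_h^m\|_2\le1$. Fix vectors $\boldsymbol\theta_h^*$ of norm at most one, and define the embedding errors*

$$\varepsilon_h^m=\max_a\big|Q_h^*(s_h^m,a)-(\boldsymbol\theta_h^*)^{\mathsf T}\phi_h^m(s_h^m,a)\big|.$$

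*Run Algorithm 1 with either bonus and the coefficients (4). With probability at least $1-\sigma$, if $\max_h\|\boldsymbol\varepsilon_h\|_2\le\mathcal E$, then*

$$\mathrm R_M\le2H\sqrt M\,\big(K\Lambda(\bar\alpha+2\mathcal E)+2\mathcal E\big)+2H\log\frac{4H}\sigma.\tag{5}$$

The condition $Q_h^*\le1$ already follows from the hypotheses of the Claim. Assumptions 1–3 and the conditions on $\iota$ and $\eta$ are not needed. For fixed $H$, $D$ and $\lambda$, the bound is $\widetilde O(\sqrt M)$ whenever $\mathcal E$ is polylogarithmic in $M$. This covers errors $\varepsilon_h^m=O(m^{-1/2})$. A uniform error $\varepsilon$ adds $4(K\Lambda+1)HM\varepsilon$, which takes the place of the last term of (3).

For UCB with $\lambda\ge1$ and $\mathcal E=0$, inequality (5) gives

$$\mathrm R_M\le6\Lambda\,\bar\alpha H\sqrt{MD\log\Big(1+\frac M{\lambda D}\Big)}+2H\log\frac{4H}\sigma .$$

The leading term has the form of the first term of (3), multiplied by $\Lambda$. We have $\Lambda=1$ if $H=1$, and $\Lambda\le2$ if $\gamma K\le1/2$. For $\gamma=1$, it is in general exponential in $H$.

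Our last result keeps both the algorithm and the form of (3).

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $\sigma\le1/2$ and $2\le\iota\le(LD)^{15}$. Run CAE with either bonus and any $\alpha$, $\eta$ and initialization. With probability at least $1-\sigma$, inequality (3) holds with $C_2=0$, $C_3=2$ and $C_4=1$ once*

$$\mathrm P_M=\sum_{m=1}^M(V_1^*-V_1^m)(s_1^m)$$

*is added to its right-hand side.*

At these widths, (3) therefore holds if the estimates are optimistic, although it gives no rate by itself. The proof of Lemma 3 in Li (2026) takes optimism for granted. Its first inequality drops the expected Bellman residuals along $\pi^*$, as if their sum were nonpositive. In the example of Section 5.1, that sum and $\mathrm P_M$ both equal $M$.

Theorem 1 is proved in Section 5. Theorem 2 and Proposition 1 are proved in Appendix A.

## 5 Counterexamples

**Common setup.** Let $\mathcal A=\{\pm1\}$ and $T=MH$. The states available at step $h$ of episode $m$ are

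$$s=(1,b,\cos\tau,\sin\tau),\qquad b\in\{\pm1\},\quad\tau=\frac{(m-1)H+h}{T}.$$

Each episode starts with $b=1$, and the input is $\boldsymbol x=(s;a;s;a)/\sqrt8\in\mathbb R^{10}$. The label $\tau$ identifies the step and ensures that no input is visited twice.

For large $T$, Lemma 5 gives three facts:

- Assumptions 1–3 hold.
- The least eigenvalue of $\boldsymbol H$ is at least $c_LT^{-9}$, where $c_L>0$ depends only on $L$.
- If $\iota\ge4T$, the network can represent any nonnegative embedding of these inputs.

In settings (b) and (c) we will have $H=O(\log M)$ and $\alpha=\Theta(M^{1/4})$. The first two terms of (3) are then $O(M^{3/4}\log^2M)$. If $\|\boldsymbol q-\tilde{\boldsymbol q}\|_\infty\le M^2$, the third is at most $M^{O(1)}\iota^{-1/6}\sqrt{\log\iota}$. This tends to zero because $\iota\ge e^{\sqrt M/2}$. So in those two settings,

$$\|\boldsymbol q-\tilde{\boldsymbol q}\|_\infty\le M^2\quad\Longrightarrow\quad\text{the right-hand side of (3) is }o(M).\tag{6}$$

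Li (2026) also describes $\iota$ as the number of parameters per layer. The arguments below apply equally under that reading.

### 5.1 The Standard Initialization

*Proof of Theorem 1(a).* The two halves of the input agree. At initialization, so do the two halves of each layer $l<L$. The last matrix subtracts them, so $\phi_h^1\equiv\boldsymbol 0$, as Xu et al. (2022) also note.

Suppose that $\phi_h^t\equiv\boldsymbol 0$ for all $t\le m$. Then $\boldsymbol\theta_h^{m+1}=\boldsymbol 0$ by (1). The loss (2) is therefore constant in $\boldsymbol W$, and the weights do not move. By induction, every embedding, bonus and estimate is zero. All actions are chosen by the tie-breaking rule.

We may assume that this rule chooses $+1$ with probability at most $1/2$. Otherwise replace $a$ by $-a$ in the following construction. Let $H$ be even and $M=2^{H/2}$. Action $a$ changes $b$ to $\min(b,a)$. The reward is $1$ if $h=H$ and $b=a=1$, and is $0$ otherwise. Then

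$$Q^*(s,a)=\mathbf 1\{a=b=1\}=\rho\big((a+b)/2\big).$$

One unit per layer represents the embedding $Q^*\boldsymbol e_1$, so the hypothesis on $Q^*$ holds with $\boldsymbol\theta^*=\boldsymbol e_1$.

In every episode, $V_1^*(s_1^m)=1$ and $Q_1^{\pi_m}\le2^{1-H}$. Hence $\mathrm R_M\ge M/2$. With probability at least $1-M2^{-H}=1-1/M$, no reward is ever received. On that event $\boldsymbol q=\tilde{\boldsymbol q}=\boldsymbol 0$, so the right-hand side of (3) is $O(\sqrt M\log^2M)$. Thus, for large $M$, inequality (3) fails with probability at least $1-1/M>\sigma$. ∎

### 5.2 Other Initializations

*Proof of Theorem 1(b).* Let $H=1$. For $\omega\in\{\pm1\}^M$, give reward $\mathbf 1\{a=\omega_m\}$ at the states of episode $m$. By Lemma 5, each of these MDPs satisfies the hypothesis on $Q^*$.

If $\omega$ is uniform, then $\omega_m$ is independent of the earlier episodes and of $a_1^m$. So $\mathrm R_M$ is binomial with parameters $M$ and $1/2$. Some fixed $\omega$ therefore has $\Pr(\mathrm R_M\ge M/2)\ge1/2$.

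For $m\ge2$, equation (1) gives $\|\boldsymbol\theta_1^m\|_2\le M$. With probability $1-o(1)$, the Gaussian vectors $\boldsymbol\theta_1^1$ and $\boldsymbol z_1^m$ all have norm at most $M$ as well. In that case $\|\boldsymbol q-\tilde{\boldsymbol q}\|_\infty\le1+M+\alpha M\le M^2$ for large $M$. By (6), inequality (3) fails with probability at least $1/2-o(1)>\sigma$. ∎

### 5.3 An Exact Embedding

*Proof of Theorem 1(c).* Let $M=2^{H-2}$. The first action sets $b=a$, and $b$ then stays fixed. The only nonzero reward is $1$, for playing $+1$ at the first step.

At the first step, embed action $+1$ as $\boldsymbol e_1$ and action $-1$ as $\boldsymbol e_2$. At later steps, use $\boldsymbol 0$ if $b=1$ and $\boldsymbol e_2$ if $b=-1$. Lemma 5 supplies weights $\boldsymbol W^*$ for this embedding, and $Q^*=\boldsymbol e_1^{\mathsf T}\phi$.

With probability $1/2$, the first episode starts with action $+1$. Condition on this event. In later episodes, let $u_j(n)$ be the estimate attached to $\boldsymbol e_2$ at step $H+1-j$ after $n-1$ episodes have started with $-1$. By (1),

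$$u_0(n)=0,\qquad u_j(n)=\frac1n\sum_{t=1}^{n-1}u_{j-1}(t)+\frac\alpha{\sqrt n}.$$

We claim that $u_j(n)\ge\alpha(1/2-n2^{-j})$ for all $j,n\ge1$. This is clear for $j=1$. It is also clear for $n=1$, since $u_j(1)=\alpha$. For $j,n\ge2$, induction on $j$ gives

$$u_j(n)\ge\frac\alpha n\Big(1+\frac{n-2}2-2^{1-j}\frac{n^2}2\Big)=\alpha\Big(\frac12-n2^{-j}\Big).$$

Since $n\le M=2^{H-2}$, the estimate for starting with $-1$ never falls below $\alpha/4$.

After $63$ episodes have started with $+1$, the estimate for that action is $63/64+\alpha/8$. This is below $\alpha/4$ once $\alpha\ge8$. Hence $\mathrm R_M\ge M-63$.

All targets and estimates after the first episode lie in $[0,1+H\alpha]$. The first episode contributes one residual with Gaussian tails. So $\|\boldsymbol q-\tilde{\boldsymbol q}\|_\infty\le M^2$ with conditional probability $1-o(1)$. By (6), inequality (3) fails with probability at least $1/2-o(1)>\sigma$. ∎

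## 6 Conclusion

The regret theorem for CAE fails under its prescribed initialization, and it still fails when the embedding is exact. The rate $\widetilde O(\sqrt M)$ can be recovered for each fixed horizon if the embeddings are accurate and the exploration coefficients grow toward the start of the episode. One backward induction proves this for both UCB and Thompson Sampling.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

R. Deb, Y. Ban, S. Zuo, J. He, and A. Banerjee. Contextual bandits with online neural regression. arXiv:2312.07145, 2023.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

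T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

G. Li, Y. Chen, Y. Chi, Y. Gu, and Y. Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. arXiv:2105.08024, 2021.

Y. Li. CAE: Repurposing the critic as an explorer in deep reinforcement learning. *TMLR*, 2026. arXiv:2503.18980.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

T. Rashid, B. Peng, W. Böhmer, and S. Whiteson. Optimistic exploration even with a pessimistic initialisation. arXiv:2002.12174, 2020.

Y. Wang, R. Wang, and S. M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.

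G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

P. Xu, Z. Wen, H. Zhao, and Q. Gu. Neural contextual bandits with deep representation and shallow exploration. *ICLR*, 2022.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. I. Jordan. On function approximation in reinforcement learning: optimism in the face of large state spaces. *NeurIPS*, 2020.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

## Appendix A. Proofs of Theorem 2 and Proposition 1

Let $\ell_h^m(a)=(\boldsymbol\theta_h^*)^{\mathsf T}\phi_h^m(s_h^m,a)$, and define

$$
\begin{aligned}
\xi_h^m&=r_h^m+\gamma V_{h+1}^*(s_{h+1}^m)-Q_h^*(s_h^m,a_h^m),\\
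d_h^m&=\max\Big\{\big|V_h^m(s_h^m)-\max_a\ell_h^m(a)\big|,\ \max_a\ell_h^m(a)-\ell_h^m(a_h^m)\Big\}.
\end{aligned}
$$

Thus $d_h^m$ bounds both the value error and the loss from the chosen action, measured in the linear model. Set $d_{H+1}^m=\varepsilon_{H+1}^m=0$.

Given everything that precedes the draw of $s_{h+1}^m$, the noise $\xi_h^m$ has mean zero by the Bellman equation. It lies in an interval of length one because $0\le V^*\le1$.

*Proof of Theorem 2.* By Lemmas 1, 3 and 4, with probability at least $1-3H\delta$, the following two statements hold for every $h$:

$$\Big\|\sum_{t<m}\xi_h^t\boldsymbol\psi_h^t\Big\|_{(\boldsymbol A_h^m)^{-1}}\le\bar\alpha-\sqrt\lambda\quad\text{for all }m\in[M];\tag{7}$$

$$\max_m\|\boldsymbol\theta_h^m-\boldsymbol\theta_h^*\|_{\boldsymbol A_h^m}\le\alpha_h\quad\Longrightarrow\quad\|\boldsymbol d_h\|_2\le K\alpha_h.\tag{8}$$

Work on this event, and suppose that $\max_h\|\boldsymbol\varepsilon_h\|_2\le\mathcal E$.

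We show by backward induction that $\|\boldsymbol d_h\|_2\le K\alpha_h$. This is trivial for $h=H+1$. For $h\le H$, write the stored target as $q_h^t=(\boldsymbol\theta_h^*)^{\mathsf T}\boldsymbol\psi_h^t+\xi_h^t+y_h^t$, where

$$y_h^t=Q_h^*(s_h^t,a_h^t)-\ell_h^t(a_h^t)+\gamma(V_{h+1}^t-V_{h+1}^*)(s_{h+1}^t).$$

We have $|y_h^t|\le\varepsilon_h^t+\gamma(d_{h+1}^t+\varepsilon_{h+1}^t)$. The induction hypothesis therefore gives $\|\boldsymbol y_h\|_2\le2\mathcal E+\gamma K\alpha_{h+1}$. By (1),

$$\boldsymbol A_h^m(\boldsymbol\theta_h^m-\boldsymbol\theta_h^*)=\sum_{t<m}\xi_h^t\boldsymbol\psi_h^t-\lambda\boldsymbol\theta_h^*+\sum_{t<m}y_h^t\boldsymbol\psi_h^t .$$

Take the $(\boldsymbol A_h^m)^{-1}$-norm. The first term is bounded by (7), and the second by $\sqrt\lambda$. The third is at most $\|\boldsymbol y_h\|_2$, because every matrix $\boldsymbol\Psi$ satisfies $\boldsymbol\Psi(\lambda\boldsymbol I+\boldsymbol\Psi^{\mathsf T}\boldsymbol\Psi)^{-1}\boldsymbol\Psi^{\mathsf T}\preceq\boldsymbol I$. Hence

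$$\|\boldsymbol\theta_h^m-\boldsymbol\theta_h^*\|_{\boldsymbol A_h^m}\le\bar\alpha+2\mathcal E+\gamma K\alpha_{h+1}=\alpha_h,$$

and (8) completes the induction.

To pass to regret, let $g_h^m=V_h^*(s_h^m)-Q_h^*(s_h^m,a_h^m)$ and $G_m=\sum_h\gamma^{h-1}g_h^m\in[0,H]$. Telescoping gives

$$\sum_h\gamma^{h-1}(g_h^m-\xi_h^m)=V_1^*(s_1^m)-\sum_h\gamma^{h-1}r_h^m.$$

So the $m$-th summand of $\mathrm R_M$ is the mean of $G_m$ given the earlier episodes, $\pi_m$, $s_1^m$ and $a_1^m$. Apply Lemma 2 to $G_m/H$, then use $g_h^m\le d_h^m+2\varepsilon_h^m$ and Cauchy–Schwarz. Outside a further event of probability $\delta$,

$$\mathrm R_M\le2\sum_mG_m+2H\log\frac1\delta\le2\sqrt M\sum_h(K\alpha_h+2\mathcal E)+2H\log\frac1\delta .$$

Since $\alpha_h\le\alpha_1$ and $(3H+1)\delta\le\sigma$, this proves (5). ∎

*Proof of Proposition 1.* Let $Z_m=\sum_h\gamma^{h-1}r_h^m\in[0,H]$, and let $\boldsymbol v=(\gamma^{h-1})_{m,h}$. The actions are greedy, so $\sum_h\gamma^{h-1}(\tilde q_h^m-q_h^m)$ telescopes to $V_1^m(s_1^m)-Z_m$. Therefore

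$$\mathrm R_M=\mathrm P_M+\boldsymbol v^{\mathsf T}(\tilde{\boldsymbol q}-\boldsymbol q)+\sum_m\big(Z_m-Q_1^{\pi_m}(s_1^m,a_1^m)\big).$$

By the Azuma–Hoeffding inequality, the last sum is at most $H\sqrt{M\log(1/\sigma)/2}$ with probability at least $1-\sigma$.

The diagonal entries of $\boldsymbol H$ equal $1+L/2\le L$ (Appendix B.3), so $\|\boldsymbol v\|_{\boldsymbol H}\le MH\sqrt L$. The middle term is thus at most $MH\sqrt L\,\|\boldsymbol q-\tilde{\boldsymbol q}\|_{\boldsymbol H^{-1}}$. Finally, $\sqrt L\le L^3D^{5/2}\iota^{-1/6}$, and the square root in the last term of (3) is at least $(\log2)^{3/2}>1/2$. ∎

## Appendix B. Lemmas

In Lemmas 1, 3 and 4 we fix a step $h$ and omit it from the notation, except in $\alpha_h$. Put $w^m(a)=\|\phi^m(s^m,a)\|_{(\boldsymbol A^m)^{-1}}$, so that $w^m(a)^2\le1/\lambda$.

**Lemma 1** (Abbasi-Yadkori et al., 2011). *We always have $\sum_mw^m(a^m)^2\le\Gamma$. Moreover, (7) holds with probability at least $1-\delta$.*

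*Proof.* The rank-one determinant formula, followed by the AM–GM inequality for the eigenvalues, gives

$$\sum_m\log\big(1+w^m(a^m)^2\big)=\log\det(\boldsymbol A^{M+1}/\lambda)\le J.$$

The first assertion follows because $x\le(1+1/\lambda)\log(1+x)$ on $[0,1/\lambda]$.

Let $\boldsymbol S_m=\sum_{t<m}\xi^t\boldsymbol\psi^t$. For each $\boldsymbol v$, Hoeffding's lemma shows that

$$\exp\Big(2\boldsymbol v^{\mathsf T}\boldsymbol S_m-\frac12\sum_{t<m}(\boldsymbol v^{\mathsf T}\boldsymbol\psi^t)^2\Big)$$

is a supermartingale starting at one. So is its average over $\boldsymbol v\sim N(\boldsymbol 0,\lambda^{-1}\boldsymbol I)$, which equals

$$\det(\boldsymbol A^m/\lambda)^{-1/2}\exp\big(2\|\boldsymbol S_m\|^2_{(\boldsymbol A^m)^{-1}}\big).$$

By Ville's maximal inequality, this stays below $1/\delta$ with probability at least $1-\delta$. Taking logarithms gives (7). ∎

The next lemma is the standard multiplicative Chernoff bound for adapted sequences.

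**Lemma 2.** *Let $(\mathcal F_m)$ be a filtration, let $Y_m\in[0,1]$ be $\mathcal F_{m+1}$-measurable, and let $\mu_m=\mathbb E[Y_m\mid\mathcal F_m]$. With probability at least $1-\delta$,*

$$\sum_{m\le M}\mu_m\le2\sum_{m\le M}Y_m+2\log(1/\delta).$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-Y_m}\mid\mathcal F_m]\le e^{-\mu_m/2}$. So $\exp\sum_m(\mu_m/2-Y_m)$ has mean at most one. Apply Markov's inequality. ∎

### B.1 One-step Bound for UCB-based Exploration

**Lemma 3.** *For UCB, implication (8) always holds.*

*Proof.* The premise of (8) and Cauchy–Schwarz give $\ell^m(a)\le Q^m(s^m,a)\le\ell^m(a)+2\alpha_hw^m(a)$ for every $a$. Since $a^m$ is greedy,

$$\ell^m(a^m)\le\max_a\ell^m(a)\le V^m(s^m)\le\ell^m(a^m)+2\alpha_hw^m(a^m).$$

Thus $d^m\le2\alpha_hw^m(a^m)$, and Lemma 1 gives $\|\boldsymbol d\|_2\le2\alpha_h\sqrt\Gamma$. ∎

### B.2 One-step Bound for Thompson Sampling-based Exploration

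**Lemma 4.** *For Thompson Sampling, implication (8) holds with probability at least $1-2\delta$.*

*Proof.* Let $\mathcal F_m$ contain the earlier episodes, the current embeddings, and the current trajectory up to the state at step $h$. The vector $\boldsymbol z^m$ has not yet affected an action, so it is independent of $\mathcal F_m$. Conditionally on $\mathcal F_m$, we therefore have $\beta^m(s^m,a)\sim N(0,w^m(a)^2)$. By a union bound, with probability at least $1-\delta$,

$$|\beta^m(s^m,a)|\le(\kappa-1)w^m(a)\quad\text{for all }m,a.\tag{9}$$

Let $u^m$ be the first maximizer of $\ell^m$, and define

$$U_m=\{a:\ell^m(u^m)-\ell^m(a)\le\kappa\alpha_hw^m(a)\},\qquad\bar w_m=\min_{a\in U_m}w^m(a).$$

These are $\mathcal F_m$-measurable, and $u^m\in U_m$. Let $I_m$ be the indicator of the event $\beta^m(s^m,u^m)\ge w^m(u^m)$. Its conditional mean is at least $\Pr(N(0,1)\ge1)>1/7$. Lemma 2, applied to $\lambda\bar w_m^2I_m$, shows that with probability at least $1-\delta$,

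$$\sum_m\bar w_m^2\le14\Big(\sum_m\bar w_m^2I_m+\lambda^{-1}\log\frac1\delta\Big).\tag{10}$$

Now assume (9), (10) and the premise of (8). Then $|Q^m(s^m,a)-\ell^m(a)|\le\kappa\alpha_hw^m(a)$ for every $a$. Comparing the greedy action with an action that attains $\bar w_m$ gives

$$\ell^m(u^m)-2\kappa\alpha_h\bar w_m\le V^m(s^m)\le\ell^m(a^m)+\kappa\alpha_hw^m(a^m).\tag{11}$$

Hence $d^m\le\kappa\alpha_h\big(w^m(a^m)+2\bar w_m\big)$.

If $I_m=1$, then $V^m(s^m)\ge Q^m(s^m,u^m)\ge\ell^m(u^m)$. The upper bound in (11) then puts $a^m$ in $U_m$, so $\bar w_m\le w^m(a^m)$. By Lemma 1, $\sum_m\bar w_m^2I_m\le\Gamma$. Together with (10), this gives

$$\|\boldsymbol d\|_2\le\kappa\alpha_h(1+2\sqrt{14})\sqrt{\Gamma+\lambda^{-1}\log(1/\delta)}\le K\alpha_h.\qquad∎$$

### B.3 The Standard Assumptions in the Counterexamples

Put $k_0(t)=\frac12+\frac1\pi\arcsin t$ and $k_1(t)=\frac1\pi+\int_0^tk_0$. For unit inputs with inner product $t$, the kernel of Xu et al. (2022) is $(\widetilde\Sigma_L+\Sigma_L)/2$, where

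$$\Sigma_0=\widetilde\Sigma_0=t,\qquad\Sigma_l=k_1(\Sigma_{l-1}),\qquad\widetilde\Sigma_l=\widetilde\Sigma_{l-1}\,k_0(\Sigma_{l-1})+\Sigma_l .$$

At $t=1$ it equals $1+L/2$. The eigenvalue estimate below uses the familiar method of entrywise powers, as in Oymak and Soltanolkotabi (2020).

**Lemma 5.** *For large $T$, the $4T$ inputs of Section 5 satisfy Assumptions 1–3. Their kernel matrix, and hence its principal submatrix $\boldsymbol H$, has least eigenvalue at least $2^{-L}/(16\pi T^9)$. If $\iota\ge4T$, every map from these inputs to $[0,\infty)^D$ equals $\phi(\cdot,\cdot\mid\boldsymbol W)$ for some $\boldsymbol W$.*

*Proof.* Assumption 1 is immediate. Assumption 3 holds because the set of inputs is finite. Two inputs have inner product $(1+bb'+aa'+\cos(\tau-\tau'))/4$. For distinct inputs, its absolute value is at most $c=1-1/(10T^2)$.

All functions in the kernel recursion are power series in $t$ with nonnegative coefficients, convergent on $[-1,1]$. Coefficient by coefficient, $\widetilde\Sigma_1\ge k_1$ and $\widetilde\Sigma_l\ge\widetilde\Sigma_{l-1}/2$. So the kernel dominates $2^{-L}k_1$ in the same sense. For $n=2j+2$, the coefficient of $t^n$ in $k_1$ is

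$$\frac{\binom{2j}j4^{-j}}{\pi(2j+1)(2j+2)}\ge\frac1{\pi n^3}.$$

Entrywise powers of a Gram matrix are positive semidefinite. The kernel matrix therefore dominates $2^{-L}(\pi n^3)^{-1}\boldsymbol B$, where $\boldsymbol B=[(\boldsymbol x_i^{\mathsf T}\boldsymbol x_{i'})^n]_{i,i'}$. Take $n=2T^3$. Then $\boldsymbol B$ has unit diagonal, and its off-diagonal entries lie in $[0,e^{-T/5}]$. Diagonal dominance gives $\boldsymbol B\succeq\boldsymbol I/2$ for large $T$. This proves the eigenvalue bound and Assumption 2.

Finally, on this set of inputs, $\rho(\boldsymbol x^{\mathsf T}\boldsymbol x_i-c)/(1-c)$ is the indicator of $\boldsymbol x_i$. The first coordinate of $\boldsymbol x$ is constant, so one first-layer unit without a bias computes it. Use one such unit for each input, take the middle layers to be identities, and let the corresponding columns of $\boldsymbol W_L$ be the desired outputs divided by $\sqrt\iota$. ∎

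## Appendix C. Limitations

Theorem 2 differs from the Claim in its hypotheses, its exploration coefficients and its dependence on the horizon. It requires the budget $\mathcal E$ in advance, and it does not show that gradient descent on (2) meets that budget. Theorem 1(b) shows that representability by a wide network cannot replace this requirement. We do not claim that the factor $\Lambda$ is optimal. The analysis also does not cover the reward shaping, bonus scaling or auxiliary network used in the practical versions of CAE and CAE+.
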